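# A Small-Gain Proof of Nonlinear Cooperative Output Regulation with Input Delay Compensation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the theorem of Zheng, Ahn, Jiang, Yan and Shi on cooperative output regulation with long input delay. The followers are first-order, globally Lipschitz systems with constant input delays. The leader has its spectrum on the imaginary axis and is the root of a directed spanning tree. First, we show that the asynchronous periodic event-triggered observer converges when the product of gain and sampling period is small. Second, we show that the predictor solves the same differential equation as a time shift of the plant trajectory. This gives exponential regulation for exactly known delays. For a bounded leader and a delay mismatch below an explicit threshold, it gives a residual error bounded linearly in the mismatch. Finally, for known delays and fast sensor sampling, we treat event-triggered measurements. All three results follow from one elementary small-gain lemma, without backstepping or Lyapunov–Krasovskii functionals.

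## I. Introduction

In cooperative output regulation (COR), a group of followers must track a leader that only some of them can observe. A standard solution gives each follower a distributed observer of the leader's state [2] and, if necessary, of its system matrix [3].

Such observers need not communicate continuously. Under periodic event-triggered control [4], a transmission condition is tested only at sampling instants. An observer of this type with synchronized sampling was developed for linear followers in [5].

Long input delays are commonly compensated by predictor feedback. Its tolerance of a wrongly estimated delay is often studied by modeling the delay as a transport equation and applying a backstepping transformation [6], [7]. For linear plants, Karafyllis and Krstic [8] obtained explicit margins by a small-gain argument instead.

Zheng *et al.* [1] combined these subjects. Their main result [1, Theorem 2] states that a predictor, driven by a fully asynchronous event-triggered observer, achieves COR for nonlinear followers up to a residual error that vanishes with the delay mismatch. Their proof, the only one we know, has three parts:

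1) a Lyapunov–Krasovskii analysis of the observer;

2) a backstepping transformation of each follower into an ordinary differential equation coupled with three transport equations;

3) a four-term Lyapunov functional for the transformed system.

A further target system and a five-term functional are used for event-triggered measurements. We keep the observer and the controller of [1] and replace this analysis, using no result of [1]. The contributions are as follows.

- We prove the main theorem by comparing two solutions of one scalar differential equation. In the plant's own coordinates the observer drops out of the predictor, and the delay mismatch changes only an initial value. The proof gives explicit bounds on the admissible mismatch and, for a bounded leader, on the residual error.
- We show that sampling and delay mismatch produce the same kind of perturbation: an increment of the error over a short interval. One lemma therefore handles the observer, the controller and the measurement filter. It also gives the extension of [1] to chains of integrators.

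The closest earlier method is that of [8]. Lemma 1 adapts the exponentially weighted supremum argument in the proof of [8, Theorem 2.5], and inequality (15) is a nonlinear counterpart of the identity [8, Eq. (3.23)]. An error in a measurement delay is treated as a small measurement error in [9, Remark 3.7]. What we add is the reduction of the whole nonlinear, networked problem to this type of estimate.

*Notations.* Unless stated otherwise, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. The symbol $\varepsilon(t)$ stands for any scalar, vector or matrix function whose norm is at most $c\,\mathrm e^{-\gamma t}$ for some $c,\gamma>0$. It may depend on the initial data and change between occurrences. This class is preserved by bounded delays and by multiplication with polynomially bounded functions. As in [1], $y\in\mathbb E(\sigma)$ means $|y(t)|\le\varepsilon(t)+\iota(\sigma)$, with $\iota$ nondecreasing and $\iota(0)=0$. For a window length $h>0$, we write
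$$[y]_t=\operatorname*{ess\,sup}_{t-h\le s\le t}|y(s)|.$$

## II. Problem Formulation

The leader and the followers are
$$\dot v=Sv,\qquad y_0=Fv,\qquad F=[1,0,\dots,0], \tag{1}$$
$$\dot X_i=f_i(X_i)+U_i(t-D_i),\qquad e_i=X_i-y_0,\qquad i=1,\dots,N. \tag{2}$$
Here $X_i,U_i\in\mathbb R$, and the constant delays $D_i>0$ are arbitrary. Initial states and bounded measurable input histories are also arbitrary. The following assumptions hold throughout.

- The eigenvalues of $S$ have zero real parts. Hence $\|\mathrm e^{St}\|$ grows at most polynomially in $|t|$.
- Each $f_i$ is globally Lipschitz with constant $\ell$.
- The communication graph $\mathcal G$ contains a directed spanning tree rooted at the leader, node $0$. Its weights satisfy $a_{ij}>0$ if follower $i$ receives from node $j\ne i$, and $a_{ij}=0$ otherwise.

Put $\nu=\sup_{t\ge0}|\dot v(t)|$. In [1] the leader is regarded as marginally stable, so that $v$ is bounded and $\nu<\infty$. We need $\nu<\infty$ only when a delay is not known exactly, and we read $\nu\cdot0$ as $0$.

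**Problem 1.** Find a distributed control law with periodic event-triggered communication such that $e_i(t)\to0$ for every $i$.

Our only stability tool is the following.

**Lemma 1.** *Let $\dot z=A(t)z+g(t)$ on $[0,\infty)$, where $A$ and $g$ are measurable and $g$ is locally bounded. Fix any vector norm. Suppose that $A$ and its transition matrix $\Phi$ satisfy*
$$\|A(t)\|\le b,\qquad \|\Phi(t,s)\|\le k\,\mathrm e^{-a(t-s)}\quad(t\ge s\ge0), \tag{3}$$
*with $a>0$. Suppose also that, for some $\theta,d\ge0$ and all large $t$,*
$$|g(t)|\le\theta[\dot z]_t+d+\varepsilon(t)\bigl(1+[z]_t\bigr). \tag{4}$$
*If $q:=\theta(1+kb/a)<1$, then*
$$|z(t)|\le\frac{kd}{a(1-q)}+\varepsilon(t). \tag{5}$$

*Proof.* See Appendix A. ∎

## III. Periodic Event-Triggered Distributed Observer

Follower $i$ computes estimates $\hat S_i,\hat v_i$ of $S,v$. It also holds a copy $(S_{ij},v_{ij})$ of the estimates of each neighboring follower $j$, and a copy $(S_{ii},v_{ii})$ of its own. If the last transmission for the pair $(i,j)$ occurred at $\bar t$, then
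$$S_{ij}(t)=\hat S_j(\bar t),\qquad v_{ij}(t)=\mathrm e^{\hat S_j(\bar t)(t-\bar t)}\hat v_j(\bar t).$$
For the leader, $S_{i0}=S$ and $v_{i0}=v$. The observer of [1] is
$$\dot{\hat S}_i=\kappa_1\sum_{j=0}^Na_{ij}(S_{ij}-S_{ii}), \tag{6}$$
$$\dot{\hat v}_i=\hat S_i\hat v_i+\kappa_2\sum_{j=0}^Na_{ij}(v_{ij}-v_{ii}), \tag{7}$$
with $\kappa_1,\kappa_2>0$.

Each pair has its own sampling period $T^{ij}>0$ and transmits at time $0$. At each later multiple $\tau$ of $T^{ij}$, it transmits if the held copy violates one of
$$\|\hat S_j(\tau)-S_{ij}(\tau)\|\le\delta_S\mathrm e^{-\gamma_S\tau},\qquad |\hat v_j(\tau)-v_{ij}(\tau)|\le\delta_v\mathrm e^{-\gamma_v\tau}, \tag{8}$$
where the four constants are positive. (The rule in [1] prints the receiver's index on the estimates; we use the sender's.) A transmission resets both differences to zero, so after the update (8) holds at every sampling instant. Between sampling instants, $\hat S_i$ is affine in time and (7) is linear in $\hat v_i$. Solutions therefore exist for all $t\ge0$.

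Let $\kappa=\max\{\kappa_1,\kappa_2\}$ and $T=\max T^{ij}$.

**Theorem 1** ([1, Theorem 1]). *There is $M>0$, depending only on the weighted graph, such that $\kappa T\le M$ implies that $\hat S_i-S$, $\hat v_i-v$ and $v_{ij}-v$ all tend to zero exponentially.*

*Proof.* See Appendix B, where $M$ is given in (20). ∎

## IV. Control Law

### A. Design of the control law

Let $\hat D_i>0$ be the delay used by controller $i$, and let $\tilde D_i=D_i-\hat D_i$. Once the observer is given, the followers are decoupled, so we drop the index $i$ where convenient. Define
$$m(s,t)=\mathrm e^{\hat S(t)s}\hat v(t),\qquad \bar f(x,m)=f(x+Fm)-f(Fm),\qquad R(m,\hat S)=F\hat Sm-f(Fm).$$
With $\hat X=X-F\hat v$, the predictor and control law of [1, Section IV-A] are
$$\partial_s\hat\chi=\bar f(\hat\chi,m)+U(t+s-\hat D)-R(m,\hat S(t)),\qquad \hat\chi(0,t)=\hat X(t),\qquad 0\le s\le\hat D, \tag{9}$$
$$U(t)=K\hat\chi(\hat D,t)+R\bigl(m(\hat D,t),\hat S(t)\bigr). \tag{10}$$
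The spatial variable of [1] is $s/\hat D$. The formulas printed there have an extra factor $\hat S$ in the second argument of $\bar f$. That factor is absent from the nominal law from which they are derived, and we treat it as a misprint.

**Theorem 2** ([1, Theorem 2], with explicit constants). *Consider (1), (2) with the observer (6)–(8) and the controller (9), (10). Let $\kappa T\le M$ and $K_i<-\ell$. If $\tilde D_i\neq0$, assume $\nu<\infty$. If*
$$q_i:=\frac{2K_i^2\,\mathrm e^{\ell\hat D_i}}{|K_i|-\ell}\,|\tilde D_i|<1, \tag{11}$$
*then*
$$|e_i(t)|\le\varepsilon(t)+\frac{|K_i|(1+\mathrm e^{\ell\hat D_i})+\ell+\|S\|}{(|K_i|-\ell)(1-q_i)}\,\nu\,|\tilde D_i|. \tag{12}$$
*In particular, $e_i\in\mathbb E(|\tilde D_i|)$ with a linear function $\iota$ whenever*
$$|\tilde D_i|\le D^*:=\min_{1\le j\le N}\min\left\{1,\ \frac{|K_j|-\ell}{4K_j^2\,\mathrm e^{\ell(D_j+1)}}\right\}.$$
*If all delays are known exactly, Problem 1 is solved with exponential convergence.*

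### B. Proof of Theorem 2

*1) The predictor in plant coordinates.* Put $p=\hat\chi+Fm$. Since $\partial_sm=\hat Sm$, equation (9) becomes
$$\partial_sp=f(p)+U(t+s-\hat D),\qquad p(0,t)=Z(t):=\hat X(t)+F\hat v(t). \tag{13}$$
In this section $Z=X$. Write $P(t)=p(\hat D,t)$ and $\psi=\dot y_0-f(y_0)-Ky_0$. By Theorem 1, $\hat S=S+\varepsilon(t)$ and $m(\hat D,t)=v(t+\hat D)+\varepsilon(t)$. As $f$ is Lipschitz, (10) becomes
$$U(t)=KP(t)+\psi(t+\hat D)+\varepsilon(t), \tag{14}$$
where the last term depends only on the leader and the observer.

The closed loop has a unique global solution. Indeed, on an interval $[t_0,t_0+D]$ the function $Z$ is determined by inputs before $t_0$. By Gronwall's inequality, changing $U$ by $\delta U$ on this interval changes $P(t)$ by at most $\mathrm e^{\ell\hat D}\int_{t_0}^t|\delta U|$. Picard iteration therefore solves (14) uniquely on each successive interval.

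*2) The prediction error.* Let $t\ge h:=\max\{D,\hat D\}$. By (13) and (2), the two functions
$$s\mapsto p(s,t-D)\qquad\text{and}\qquad s\mapsto X(t-\hat D+s)$$
solve the same equation
$$x'(s)=f(x(s))+U(t+s-D-\hat D),\qquad 0\le s\le\hat D.$$
Comparing their values at $s=\hat D$ with those at $s=0$, Gronwall's inequality gives
$$|P(t-D)-X(t)|\le\mathrm e^{\ell\hat D}\,|Z(t-D)-X(t-\hat D)|. \tag{15}$$
Since $Z=X=e+y_0$, the right-hand side is at most $\mathrm e^{\ell\hat D}|\tilde D|\,([\dot e]_t+\nu)$.

*3) The regulation error.* Write $f(X)-f(y_0)=\lambda(t)e$ with $|\lambda(t)|\le\ell$, and put $g(t)=U(t-D)-KX(t)-\psi(t)$. Then
$$\dot e=(K+\lambda(t))\,e+g(t), \tag{16}$$
so (3) holds with $k=1$, $a=|K|-\ell$ and $b=|K|+\ell$. By (14), for $t\ge h$,
$$g(t)=K\bigl(P(t-D)-X(t)\bigr)+\psi(t-\tilde D)-\psi(t)+\varepsilon(t). \tag{17}$$
We have $|\dot y_0|\le\nu$ and $|\ddot y_0|\le\|S\|\nu$, so $|\psi(t-\tilde D)-\psi(t)|\le(\|S\|+\ell+|K|)\nu|\tilde D|$. Together with part 2), this gives (4) with
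$$\theta=|K|\mathrm e^{\ell\hat D}|\tilde D|,\qquad d=\bigl(|K|\mathrm e^{\ell\hat D}+\|S\|+\ell+|K|\bigr)\nu|\tilde D|.$$
Since $1+b/a=2|K|/(|K|-\ell)$, the number $q$ of Lemma 1 equals $q_i$, and (5) is exactly (12).

Finally, $|\tilde D_i|\le D^*$ implies $\hat D_i\le D_i+1$ and $q_i\le1/2$. The coefficient of $|\tilde D_i|$ in (12) is then bounded independently of $\hat D_i$. ∎

**Remark 1.** With a mismatch, the spectral assumption on $S$ alone is not enough. Take $f=0$, $y_0=t^3$ and an exactly initialized observer. Part 2) then gives $P(t-D)-X(t)=X(t-D)-X(t-\hat D)$, and (16), (17) become
$$\dot e(t)=K\bigl(e(t)+e(t-D)-e(t-\hat D)\bigr)+6\tilde D(K\hat D-1)\,t+\text{const}.$$
For $K<0$ and $\tilde D\ne0$, this equation has no bounded solution. The boundedness of the leader, implicit in [1], therefore cannot simply be omitted.

## V. Periodic Event-Triggered Control Law

### A. Controller design

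As in [1, Section V], suppose now that $\hat D_i=D_i$. The sensor of follower $i$ samples $\phi=X_i-Fv_{ii}$ with period $\mathcal T_i$. It transmits at time $0$, and at each sampling instant $\tau$ at which $\phi(\tau)$ differs from the last transmitted value by more than $\delta_\phi\mathrm e^{-\gamma_\phi\tau}$, where $\delta_\phi,\gamma_\phi>0$.

Let $\tau=\tau(t)$ and $\bar\tau=\bar\tau(t)$ be the latest sampling and transmission instants. The controller is still (9), (10), but $\hat X$ is now generated by the filter
$$\dot{\hat X}=\bar f(\hat X,\hat v)+U(t-D)-R(\hat v,\hat S)-L\bigl(\phi(\bar\tau)-\hat X(\tau)\bigr). \tag{18}$$

**Theorem 3** ([1, Theorem 3], with explicit constants). *Let $\kappa T\le M$. For every $i$, let $\hat D_i=D_i$, $K_i<-\ell$, $L_i<-\ell$ and $2L_i^2\mathcal T_i<|L_i|-\ell$. Then (6)–(10) with the filter (18) solve Problem 1, and $e_i\in\mathbb E(0)$.*

### B. Proof of Theorem 3

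Let $z=X-Z$, with $Z=\hat X+F\hat v$ as before. Theorem 1 and (7) give $\dot{\hat v}-\hat S\hat v=\varepsilon(t)$. Theorem 1 and the sensor's triggering rule give $\phi(\bar\tau)-\hat X(\tau)=z(\tau)+\varepsilon(t)$. Hence (2) and (18) yield
$$\dot z=f(X)-f(Z)+Lz(t)+\bigl\{L(z(\tau)-z(t))+\varepsilon(t)\bigr\}.$$
Write $f(X)-f(Z)$ as $z$ times a coefficient bounded by $\ell$, and take the term in braces as the perturbation. Lemma 1 applies with
$$k=1,\quad a=|L|-\ell,\quad b=|L|+\ell,\quad h=\mathcal T,\quad \theta=|L|\mathcal T,\quad d=0,$$
because $q=2L^2\mathcal T/(|L|-\ell)<1$. Thus $Z=X+\varepsilon(t)$.

Relations (13)–(17) were derived without using $Z=X$. Since $\tilde D=0$, (15) and (17) now give $g=\varepsilon(t)$, and (16) gives $e=\varepsilon(t)$. ∎

## VI. Numerical Example

The simulations of [1] use $f_i(X)=X+0.1\sin X$, $D_i=0.15$ and $K_i=L_i=-5$, so that $\ell=1.1$. Suppose that $\kappa T\le M$. Condition (11) reads
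$$\frac{50}{3.9}\,\mathrm e^{1.1\hat D_i}\,|0.15-\hat D_i|<1,$$
which holds for $0.08\le\hat D_i\le0.21$. This range contains the value $\hat D_i=0.2$ simulated in [1], for which $q_i\approx0.80$. With exact delays, Theorem 3 allows every sensor period $\mathcal T_i<0.078$.

## VII. Conclusions

The regulation theorem of [1] follows from a comparison of the predictor with a shifted plant trajectory and one small-gain lemma. The same lemma proves convergence of the observer and the filter. The resulting conditions are explicit and sufficient; we do not claim that they are sharp.

## VIII. Appendix

### A. Proof of Lemma 1

Put $\bar d=d/(1-q)$, and let $\gamma$ be a decay rate of the function $\varepsilon$ in (4). Choose $0<\mu<\min\{a,\gamma\}$ so small that
$$q_\mu:=\theta\,\mathrm e^{\mu h}\Bigl(1+\frac{kb}{a-\mu}\Bigr)<1.$$
Given $t_1>0$, let $G$ be the least nonnegative number such that
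$$|g(s)|\le\bar d+G\mathrm e^{-\mu s}\qquad(0\le s\le t_1).$$
It is finite because $g$ is locally bounded. Below, $C$ denotes constants independent of $t_1$.

Variation of constants and the inequality $|\dot z|\le b|z|+|g|$ give, on $[0,t_1]$,
$$
\begin{aligned}
|z(s)|&\le\frac{k\bar d}{a}+\Bigl(C+\frac{kG}{a-\mu}\Bigr)\mathrm e^{-\mu s},\\
|\dot z(s)|&\le\Bigl(1+\frac{kb}{a}\Bigr)\bar d+\Bigl(C+\Bigl(1+\frac{kb}{a-\mu}\Bigr)G\Bigr)\mathrm e^{-\mu s}.
\end{aligned}
\tag{19}
$$
Substitute these bounds into (4) and use $q\bar d+d=\bar d$. For a sufficiently large $t_0\ge h$, independent of $t_1$, we obtain
$$\mathrm e^{\mu t}\bigl(|g(t)|-\bar d\bigr)\le C+\bigl(q_\mu+C\mathrm e^{-\gamma t}\bigr)G\qquad(t_0\le t\le t_1).$$
Increase $t_0$ until $q':=q_\mu+C\mathrm e^{-\gamma t_0}<1$. On $[0,t_0]$ the left-hand side is bounded by a constant. Hence $G\le C+q'G$, so $G$ is bounded independently of $t_1$. The first line of (19) now gives (5). ∎

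### B. Proof of Theorem 1

*1) The graph.* Let $\Delta_i=\sum_{j=0}^Na_{ij}$ and $\Delta=\max_i\Delta_i$. Define the $N\times N$ matrix $H$ by $(Hx)_i=\sum_{j=0}^Na_{ij}(x_i-x_j)$, with $x_0=0$. It is well known that $-H$ is Hurwitz [2], [3], and we recall why.

Let $Hx=\xi x$ with $x\ne0$. Among the indices maximizing $|x_i|$, choose one nearest to the leader. Its predecessor on a shortest path from the leader has strictly smaller modulus, so
$$|\Delta_i-\xi|\,|x_i|=\Bigl|\sum_ja_{ij}x_j\Bigr|<\Delta_i|x_i|.$$
Hence $\operatorname{Re}\xi>0$. We may thus fix $k_H,\alpha>0$ with $\|\mathrm e^{-Ht}\|_\infty\le k_H\mathrm e^{-\alpha t}$ for $t\ge0$, and set
$$M=\frac{\alpha}{4\Delta(\alpha+2k_H\Delta)}. \tag{20}$$

*2) A common error equation.* Let $\tau_{ij}\in(t-T,t]$ be the latest sampling instant of the pair $(i,j)$, and let $\tau_{i0}=t$. Use the norm $|z|=\max_i|z_i|$ and the window $h=T$. Suppose that $z_0=0$ and that, for $\kappa'=\kappa_1$ or $\kappa'=\kappa_2$,
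$$\dot z_i=\kappa'\sum_{j=0}^Na_{ij}\bigl(z_j(\tau_{ij})-z_i(\tau_{ii})\bigr)+r_i,\qquad |r_i(t)|\le\varepsilon(t)(1+[z]_t). \tag{21}$$
Each sampled value differs from the current value by at most $T[\dot z]_t$. Therefore $\dot z=-\kappa'(H\otimes I)z+g$, where $g$ satisfies (4) with $\theta=2\kappa'\Delta T$ and $d=0$. Condition (3) holds with $k=k_H$, $a=\kappa'\alpha$ and $b=2\kappa'\Delta$. By (20), $\kappa T\le M$ gives $q\le1/2$. Lemma 1 shows that $z=\varepsilon(t)$.

It remains to put both observer errors in the form (21).

*3) The matrix estimates.* By (8), $S_{ij}(t)=\hat S_j(\tau_{ij})+\varepsilon(t)$. Thus (6) is (21) for $z_i=\operatorname{vec}(\hat S_i-S)$. It follows that $\hat S_i=S+\varepsilon(t)$ and $S_{ij}=S+\varepsilon(t)$.

*4) The state estimates.* Using the rotating coordinates of [1], put $z_i=\mathrm e^{-St}\hat v_i-v(0)$. Then (7) gives
$$\dot z_i=\mathrm e^{-St}(\hat S_i-S)\mathrm e^{St}\bigl(v(0)+z_i\bigr)+\kappa_2\sum_{j=0}^Na_{ij}\,\mathrm e^{-St}(v_{ij}-v_{ii}). \tag{22}$$
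By part 3), the first term has norm at most $\varepsilon(t)(1+[z]_t)$.

For $j\ge1$ and $\tau=\tau_{ij}$, no transmission occurs in $(\tau,t]$. Part 3) and (8) therefore give
$$v_{ij}(t)=\mathrm e^{S_{ij}(t)(t-\tau)}v_{ij}(\tau)=\bigl(\mathrm e^{S(t-\tau)}+\varepsilon(t)\bigr)\bigl(\hat v_j(\tau)+\varepsilon(t)\bigr).$$
Since $\hat v_j(\tau)=\mathrm e^{S\tau}(v(0)+z_j(\tau))$ and $\mathrm e^{\pm St}$ grows at most polynomially,
$$\bigl|\mathrm e^{-St}v_{ij}(t)-v(0)-z_j(\tau_{ij})\bigr|\le\varepsilon(t)(1+[z]_t). \tag{23}$$
For $j=0$ the left-hand side is zero. Hence (22) has the form (21), and $z=\varepsilon(t)$. This gives $\hat v_i-v=\mathrm e^{St}z_i=\varepsilon(t)$, and (23) gives $v_{ij}-v=\varepsilon(t)$. ∎

### C. Extension to high-order systems

Replace (2) by the chain of integrators considered in [1, Appendix F]:
$$\dot X=A_0X+B\bigl(f(X)+U(t-D)\bigr),\qquad e=X^{(1)}-y_0. \tag{24}$$
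Here $X\in\mathbb R^n$ has first component $X^{(1)}$, the matrix $A_0$ is the upper shift, $B=[0,\dots,0,1]^{\mathrm T}$, and $f:\mathbb R^n\to\mathbb R$ is $\ell$-Lipschitz.

Put $\Pi=\operatorname{col}(F,FS,\dots,FS^{n-1})$, and define $\hat\Pi$ in the same way from $\hat S$. In plant coordinates, with $m=\mathrm e^{\hat S\hat D}\hat v$, the controller is
$$
\begin{aligned}
\partial_sp&=A_0p+B\bigl(f(p)+U(t+s-\hat D)\bigr),\qquad p(0,t)=X(t),\\
U(t)&=K\bigl(p(\hat D,t)-\hat\Pi m\bigr)+F\hat S^nm-f(\hat\Pi m).
\end{aligned}
\tag{25}
$$
(The feedforward term must contain the power $n$, where [1] prints $n-1$.)

**Theorem 4** ([1, Theorem 4]). *Let $\kappa T\le M$ and $\nu<\infty$. There are gains $K_i$ and $D^*>0$ such that, for the followers (24) with the controller (25), $|\tilde D_i|\le D^*$ implies $e_i\in\mathbb E(|\tilde D_i|)$.*

*Proof.* Put $z=X-\Pi v$ and $\psi=FS^nv-f(\Pi v)-K\Pi v$, and define $g$ as in Section IV-B. Then
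$$\dot z=\bigl(A_0+BK+B\lambda(t)\bigr)z+Bg$$
for a row vector $\lambda(t)$ with $|\lambda(t)|\le\ell$.

We obtain (3) by the usual high-gain scaling. Choose $K_0$ with $\|\mathrm e^{(A_0+BK_0)t}\|\le k_0\mathrm e^{-a_0t}$ and $a_0>0$. Choose $\rho\ge1$ with $\rho a_0>k_0\ell$, and put
$$\Lambda=\operatorname{diag}(1,\rho,\dots,\rho^{n-1}),\qquad K=\rho^nK_0\Lambda^{-1}.$$
In the coordinates $\Lambda^{-1}z$, the system matrix is $\rho(A_0+BK_0)$ plus a matrix of norm at most $\ell$. Gronwall's inequality gives (3) for $z$, with $k=k_0\rho^{n-1}$ and $a=\rho a_0-k_0\ell$.

The well-posedness argument and relations (14), (15) and (17) hold as before, with $\ell+1$ in place of $\ell$ in the exponents. Moreover, $\Pi v$ and $\psi$ are Lipschitz in time with constants proportional to $\nu$. For $|\tilde D|\le1$ and large $t$, it follows that
$$|Bg(t)|\le C|\tilde D|\bigl([\dot z]_t+\nu\bigr)+\varepsilon(t),$$
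with $C$ independent of $\hat D$. Choose $D^*\le1$ so that $CD^*(1+kb/a)\le1/2$ for every follower. Lemma 1 then gives $|e|\le|z|\le(2kC\nu/a)|\tilde D|+\varepsilon(t)$. ∎
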